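# Dueling Bandits with Weak Regret and No Condorcet Winner

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the dueling bandit problem, weak regret is charged only when both arms shown are bad. Chen and Frazier (2017) discovered that its expected total can stay bounded over an infinite horizon. That result and its later improvements assume a Condorcet winner. We remove this assumption by measuring regret against the von Neumann winner, which always exists. On every preference matrix, our algorithm *Challengers Stay* (CS) has expected cumulative weak regret $O((N+s\log s)/\Delta_*^2)$. Here $N$ is the number of arms, $s$ is the number of arms that tie with the von Neumann winner, and $\Delta_*$ is the smallest margin by which the others lose to it. CS needs to know only $N$. A lower bound shows that this rate is optimal up to a constant when $s\le N/\log N$, where it equals the optimal rate of the Condorcet setting. We also characterize the tournament solutions that allow bounded weak regret. The top cycle, uncovered set, Banks set and bipartisan set allow it, while Copeland and Borda winners force logarithmic growth.

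## 1 Introduction

A recommender that displays two items and records which one is chosen can use one position to satisfy the user and the other to learn. If it does this well, the occasions on which it displays nothing good should eventually stop.

The dueling bandit problem (Yue et al., 2012) makes this precise. Items are arms, displaying two of them is a duel, and weak regret counts the duels that contain no good arm. Chen and Frazier (2017) proved that their algorithm Winner Stays has finite expected weak regret over an infinite horizon. Their proof needs a Condorcet winner, an arm that beats every other arm. Once this arm is the incumbent, it can be tested against all challengers at no cost.

Preferences aggregated over users can be cyclic, and problems without a Condorcet winner occur regularly in data (Dudík et al., 2015; Zoghi et al., 2015). Every possible incumbent may then lose to some challenger. We ask whether bounded weak regret survives, and at what price.

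Our main benchmark is the von Neumann winner (Dudík et al., 2015), a lottery over arms that beats or ties every arm. It always exists, and it is the Condorcet winner when there is one. An arm is good if it ties with this lottery. Good arms are harder to recognize than a Condorcet winner. They may lose to bad arms, and the lottery may depend on arbitrarily small margins.

Our contribution is an algorithm, *Challengers Stay* (CS), whose expected cumulative weak regret is $O((N+s\log s)/\Delta_*^2)$ on every preference matrix. Here $s$ is the number of good arms and $\Delta_*$ is the smallest gap of a bad arm. The bound involves neither the horizon, nor the margins among good arms, nor the smallest weight in the lottery, and the lottery need not be unique. We prove a lower bound of order $N/\Delta_*^2$ for every $s\le N/2$. Dropping the Condorcet assumption therefore costs only a constant factor when $s\le N/\log N$, and at most a factor $\log N$ in general.

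The choice of benchmark matters. We give a necessary and sufficient condition for a tournament solution to allow bounded weak regret, and show that it is impossible for Copeland and Borda winners.

Section 2 discusses earlier work and Section 3 states the problem. Section 4 defines CS, bounds its regret and proves the lower bound. Section 5 treats other notions of winner.

## 2 Related Work

Winner Stays has weak regret $O(N^2)$ with a Condorcet winner and $O(N\log N)$ with a total order, with constants that depend on the smallest margin between any two arms (Chen and Frazier, 2017). Saad et al. (2024) obtain the optimal worst-case order $N/\Delta_*^2$ with their algorithm WR-TINF, and give a second algorithm that exploits margins among the other arms. Wang and Ding (2026) obtain linear dependence on $N$ together with best-arm identification. All of these results require a Condorcet winner.

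Without one, the published guarantees that we know of grow with the horizon $T$. For von Neumann winners, Dudík et al. (2015), Balsubramani et al. (2016) and Ito et al. (2025) bound forms of strong regret at rate $\sqrt T$. Zoghi et al. (2015) and Ramamohan et al. (2016) give logarithmic bounds for tournament solutions. Hilgendorf (2018) studies weak regret in adversarial environments at rate $\sqrt T$, and considers von Neumann weak regret in experiments.

The closest work in technique is Zhang (2026), which proves that the strategies played in a matrix game can have duality gap $O(\sqrt{N/t}\,\log^{3/2}(Nt/\delta))$ with probability $1-\delta$. That paper does not consider weak regret. Squaring its bound and summing over time gives weak regret $O(N\log^4(NT)/\Delta_*^2)$, which is still unbounded in $T$.

Several ingredients of CS have precedents. Our exploration bonus uses the same principle as Zhang's ratio correction: penalizing disagreement between a learner and its running average pays for the variance of sampling from that average. The learner is the implicitly normalized forecaster, or Tsallis-INF (Audibert and Bubeck, 2009; Zimmert and Seldin, 2021), which also underlies WR-TINF. Playing a learner against its own past choices goes back to Doubler (Ailon et al., 2014). We add a rule that thins rare arms out of the running average, and a third-moment regret bound with no logarithmic factors. Together they make weak regret summable.

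## 3 Problem Formulation

There are $N\ge2$ arms. In each period the algorithm selects arms $i_t$ and $j_t$, possibly at random, and observes the winner of their duel. Given the past and the selected pair, $i_t$ wins with probability $p_{i_t,j_t}$. The unknown preference matrix $P$ satisfies $p_{i,j}=1-p_{j,i}$, and we assume nothing else about it. An arm may duel itself, in which case a fair coin decides the outcome.

A *von Neumann winner*, also called a maximal lottery (Fishburn, 1984), is a probability vector $x^*$ whose *gaps*
$$\Delta_i=\sum_k x^*_k\,p_{k,i}-\tfrac12$$
are all nonnegative. One exists by the minimax theorem. We fix any one, and write
$$S=\{i:\Delta_i=0\},\qquad s=|S|,\qquad \Delta_*=\min_{i\notin S}\Delta_i,\qquad H=\sum_{i\notin S}\frac1{\Delta_i}\le\frac N{\Delta_*}.$$
We suppose $s<N$, since otherwise there is no regret.

The set $S$ contains the support of every von Neumann winner. By strict complementarity (Tucker, 1956), $x^*$ can be chosen so that $S$ equals the union of these supports, which is called the essential set. If there is a Condorcet winner, then $S$ consists of that arm and the $\Delta_i$ are the usual gaps.

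The *weak regret* $R(T)$ is the number of the first $T$ duels in which neither arm is in $S$. The *gap-weighted weak regret* $\bar R(T)$ is the sum of $\min\{\Delta_{i_t},\Delta_{j_t}\}$ over the first $T$ duels. We allow $T=\infty$. Note that $R(T)\le\bar R(T)/\Delta_*$.

Throughout, $C$ denotes an absolute constant that may change between appearances, and $\|X\|_3=(\mathbb E|X|^3)^{1/3}$.

## 4 Challengers Stay

Section 4.1 defines CS and Section 4.2 bounds its weak regret. Section 4.3 gives the lower bound, and Section 4.4 lets preferences change over time.

### 4.1 The Algorithm

CS draws a *challenger* from a distribution $x$ and an *incumbent* from a distribution $q$ built from earlier challengers. It stores two numbers for each arm $j$. The weight $W_j$ accumulates the probabilities with which $j$ has been the challenger. The loss $L_j$ estimates how often $j$ would have lost to the challengers so far. For CS we number the periods $t=N,N+1,\dots$, so that $\sum_jW_j=t$ at the start of period $t$.

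**Algorithm 1 (CS).** Set $W_j=1$ and $L_j=0$ for all $j$. For $t=N,N+1,\dots$:

- **Step 1.** For each arm $j$, set
$$z_j=\frac{W_j}t,\qquad \kappa_j=1+\frac1{N\sqrt{z_j}},\qquad q_j=\frac{z_j/\kappa_j}{\sum_kz_k/\kappa_k},\qquad b_j=10\,\kappa_j\sqrt{\frac t{z_j}}.$$
- **Step 2.** Set $x_j=10^4\,t/(\lambda+L_j-b_j)^2$, where $\lambda>\max_j(b_j-L_j)$ is the unique value for which $\sum_jx_j=1$.
- **Step 3.** Draw $i_t\sim x$ and $j_t\sim q$ independently, and duel them.
- **Step 4.** If the incumbent $j_t$ loses, add $1/q_{j_t}$ to $L_{j_t}$. In either case, add $x$ to $W$.

The vector $z$ is the running average of the challenger distributions. Dividing by $\kappa_j$ thins out the arms whose average is below $1/N^2$. The other arms have $\kappa_j\le2$ and carry at least half the mass of $z$. The normalizing sum in Step 1 therefore lies in $[1/4,1]$, and
$$\frac{z_j}{\kappa_j}\le q_j\le4\min\{z_j,\;Nz_j^{3/2}\}.\tag{1}$$

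**Example.** Let arms 1, 2 and 3 beat one another cyclically with probability $0.9$. Let each remaining arm win with probability $0.6$ against one of these three and with probability $0.3$ against the other two. Every arm loses to some other arm. The uniform lottery on $\{1,2,3\}$ is a von Neumann winner, and $\Delta_*=0.1$.

Informally, a learner with regret of order $\sqrt t$ gives the bad arms average weight $O(t^{-1/2})$. If the incumbent were drawn from $z$, this would bound the probability that both arms are bad by $O(1/t)$, which is not summable. Thinning improves the incumbent's factor to $O(t^{-3/4})$, and the product becomes summable.

The cost is that losses are estimated using $q$, which may be far smaller than $x$ on some arms. The bonus $b_j$ pays for this variance, because it falls quickly whenever $x_j$ is much larger than $z_j$.

### 4.2 Analysis of CS

We state five lemmas, whose proofs are in the supplement, and then derive the regret bounds. Quantities without a time index refer to period $t$, before the update in Step 4. Define
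$$G_t=\langle\Delta,W\rangle,\qquad \Phi_t=\min_{\lambda>\max_j(b_j-L_j)}\Big\{\lambda+\sum_j\frac{10^4\,t}{\lambda+L_j-b_j}\Big\},\qquad V_t=\Phi_t+\langle x^*,L\rangle+G_t.$$
The minimum is attained at the $\lambda$ of Step 2. The process $G_t$ is nondecreasing and tracks the total gap of the challengers. We control it through the potential $V_t$.

**Lemma 1.** For any value of $L$, we have $V_t\ge G_t+\langle x^*,b\rangle+200\sqrt t$. Also, $V_N\le221N$.

Let $\hat\ell$ be the vector added to $L$ in period $t$. To describe the change in $\Phi_t$, put
$$d_j=\lambda+L_j-b_j=100\sqrt{t/x_j},\qquad r_j=\frac{x_j}{z_j},\qquad g_j=\frac{b_j}{4t}(r_j-8),$$
$$\tilde x_j=\frac{x_j}{1+2/(q_jd_j)},\qquad \sigma_j=x_j-\tilde x_j,\qquad D_j=200\sqrt{\frac{x_j}t}-\frac{x_jg_j}{1+2g_j/d_j}.$$

**Lemma 2.** We have $g_j\ge-d_j/4$ and $b_j(t+1)\ge b_j/2$. For every $\hat\ell$ with $\hat\ell_j\in\{0,1/q_j\}$,
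$$\Phi_{t+1}-\Phi_t\le\sum_jD_j-\langle\tilde x,\hat\ell\rangle.$$

The term $\sigma_j$ is the cost of estimation noise, and $D_j$ includes the gain from a falling bonus. The next lemma bounds their sum, however much $x$ and $q$ differ.

**Lemma 3.** $\displaystyle\sum_j(D_j+2\sigma_j)\le\frac{4000}t\sum_j\sqrt{W_j}$.

Weak regret multiplies the errors of the challenger and the incumbent, so a bound on the mean of $G_t$ is not enough. We bound its third moment.

**Lemma 4.** For all $t\ge N$,
$$\|G_t\|_3\le C\min\big\{\sqrt{Nt},\ \sqrt{st}+H^{1/2}(Nt)^{1/4}\big\}.$$

The last lemma converts this into a bound over a block of periods. For $\varepsilon>0$, let
$$\Psi_\tau(F)=F\min\Big\{1,\ \frac F{\varepsilon\tau},\ N\Big(\frac F{\varepsilon\tau}\Big)^{3/2}\Big\}.$$

**Lemma 5.** For every $\varepsilon>0$ and every integer $\tau\ge N$,
$$\mathbb E\sum_{t=\tau}^{2\tau-1}\Delta_{i_t}\mathbf 1\{\Delta_{j_t}\ge\varepsilon\}\le4\,\Psi_\tau\big(\|G_{2\tau}\|_3\big).$$

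We can now prove the main result.

**Theorem 1.** For every preference matrix and every von Neumann winner, CS satisfies
$$\mathbb E\bar R(\infty)\le C\left(H^{2/3}\Big(\frac N{\Delta_*}\Big)^{1/3}+\frac{s\log N}{\Delta_*}\right).$$
In particular,
$$\mathbb E\bar R(\infty)\le C\,\frac{N+s\log s}{\Delta_*}\qquad\text{and}\qquad\mathbb ER(\infty)\le C\,\frac{N+s\log s}{\Delta_*^2}.$$

*Proof.* Let $Q(\varepsilon)=\mathbb E\sum_{t\ge N}\Delta_{i_t}\mathbf 1\{\Delta_{j_t}\ge\varepsilon\}$. Every positive gap is at least $\Delta_*$, so $\mathbb E\bar R(\infty)\le Q(\Delta_*)$.

The function $\Psi_\tau$ is nondecreasing, and $\Psi_\tau(\theta F)\le\theta^{5/2}\Psi_\tau(F)$ for $\theta\ge1$. Lemmas 4 and 5 therefore give
$$Q(\varepsilon)\le C\sum_\tau\Psi_\tau(\sqrt{s\tau})+C\sum_\tau\Psi_\tau\big(H^{1/2}(N\tau)^{1/4}\big),$$
where $\tau$ runs over $N,2N,4N,\dots$.

For the first sum, take any $m>0$ and put $y=\varepsilon^2\tau/m$. Then
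$$\Psi_\tau(\sqrt{m\tau})=\frac m\varepsilon\min\{y^{1/2},\,1,\,Ny^{-1/4}\}.$$
The value of $y$ doubles from one block to the next. The terms with $y<1$ and those with $y>N^4$ form geometric series, and there are $O(\log N)$ other terms. Hence
$$\sum_\tau\Psi_\tau(\sqrt{m\tau})\le\frac{Cm\log N}\varepsilon.\tag{2}$$

For the second sum, put $K=H^{2/3}(N/\varepsilon)^{1/3}$ and $y=\varepsilon\tau/K$. Then $H^{1/2}(N\tau)^{1/4}=Ky^{1/4}$, and
$$\Psi_\tau(Ky^{1/4})\le K\min\{y^{1/4},\,y^{-1/2}\}.$$
These terms sum to at most $CK$.

Taking $m=s$ and $\varepsilon=\Delta_*$ proves the first claim. The others follow from $H\le N/\Delta_*$, $s\log(N/s)\le N$ and $R\le\bar R/\Delta_*$. ∎

When $s=1$, the first bound is $O(H^{2/3}(N/\Delta_*)^{1/3})$, because $H\ge1/\Delta_*$. This is never of larger order than the bound $O(H^{1/2}(N/\Delta_*)^{1/2})$ for WR-TINF, although CS is not told that a Condorcet winner exists.

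The next result remains useful when $\Delta_*$ is very small.

**Theorem 2.** For every preference matrix and every $\varepsilon>0$, the expected total number of duels of CS in which both arms have gap at least $\varepsilon$ is at most $CN\log N/\varepsilon^2$. Moreover, $\mathbb E\bar R(T)\le C\sqrt{NT}$ for every $T$.

*Proof.* The expected number in question is at most $Q(\varepsilon)/\varepsilon$. Apply Lemma 5, the bound $C\sqrt{Nt}$ of Lemma 4, and (2) with $m=N$. For the second claim, $\mathbb E\bar R(T)\le\min\{T,\mathbb EG_{N+T}\}\le C\sqrt{NT}$. ∎

### 4.3 Lower Bound

The case $s=1$ of the following bound is due to Saad et al. (2024). We show that it persists when there are many good arms.

**Theorem 3.** Let $N\ge4$, $1\le s\le N/2$ and $0<\varepsilon\le1/4$. For every algorithm there is a preference matrix, with an essential set $S$ of size $s$ and with $\Delta_*=\varepsilon$, on which $\mathbb ER(\infty)\ge N/(5184\,\varepsilon^2)$.

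*Proof.* Choose a set $B$ of $N-s$ arms uniformly at random, and then an arm $k\notin B$ uniformly at random. Let $k$ beat each arm of $B$ with probability $1/2+\varepsilon$, and let all other pairs tie. The essential set is the complement of $B$. The point mass on $k$ is a von Neumann winner with gap $\varepsilon$ on $B$.

Compare this matrix with the matrix $P_0$ in which all pairs tie. Under $P_0$, the $n$th pair played is independent of $B$. Both its arms lie in $B$ with probability at least $|B|(|B|-1)/(N(N-1))\ge1/6$.

The two matrices differ only on duels that involve $k$. Each such duel contributes at most $-\frac12\log(1-4\varepsilon^2)\le3\varepsilon^2$ to the Kullback–Leibler divergence of the law under $P_0$ from the other law. Since $k$ is uniform, the divergence over the first $n-1$ duels averages at most $6\varepsilon^2(n-1)/N$.

By the inequalities of Pinsker and Jensen, the average total variation distance is at most $1/12$ whenever $n-1\le N/(432\varepsilon^2)$. Each such duel therefore incurs regret with average probability at least $1/12$. Summing over $n$ shows that some choice of $(B,k)$ has the claimed regret. ∎

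### 4.4 Extension to Changing Preferences

Suppose an adversary chooses a preference matrix $P^t$ before each duel, knowing the past. Suppose also that a fixed lottery $x^*$ and fixed numbers $\Delta_i\ge0$ satisfy
$$\sum_kx_k^*\,p^t_{k,i}\ge\tfrac12+\Delta_i\qquad\text{for all }i\text{ and }t.$$
Theorems 1 and 2 then hold with regret defined by these $\Delta_i$. The matrix enters their proofs only through the relations (5) in the supplement, which remain true.

## 5 Other Notions of Winner

In this section, weak regret counts the duels that contain no winner, for other definitions of winner.

### 5.1 Tournament Solutions

Call $P$ *strict* if its off-diagonal entries lie in $(0,1)\setminus\{1/2\}$. A strict matrix defines a tournament, in which $i$ beats $j$ if $p_{i,j}>1/2$. A *tournament solution* $\mathcal S$ assigns a nonempty set of winners to each tournament. We say that it *allows bounded weak regret* if one algorithm has finite expected weak regret on every strict matrix.

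A *certificate* for a tournament $M$ is a nonempty set $E$ of pairs with the following property: for every tournament $M'$ that agrees with $M$ on $E$, each pair in $E$ contains a member of $\mathcal S(M')$. Pairs $\{i,i\}$ are permitted. The duels in a certificate thus suffice to verify that those same duels are free. The following criterion is in the spirit of conditions for bounded regret in structured bandits (Lattimore and Munos, 2014).

**Theorem 4.** A tournament solution allows bounded weak regret if and only if every tournament has a certificate. In that case, one algorithm has expected weak regret at most $N^2\sum_{i<j}(p_{i,j}-1/2)^{-2}$.

*Proof.* Suppose certificates exist, and play in rounds. In each round, orient every pair by the majority of its outcomes so far, breaking ties arbitrarily. Then play each pair in a certificate of the resulting tournament once. A round has at most $N^2$ duels, and it incurs regret only if it plays a wrongly oriented pair.

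Charge such a round to one of these pairs $\{i,j\}$, together with the number $n$ of its earlier duels. No combination of a pair and a number is charged twice. Put $\gamma=|p_{i,j}-1/2|$. By Hoeffding's inequality, the first $n$ outcomes of the pair fail to give a strict correct majority with probability at most $e^{-2n\gamma^2}$. The sum over $n\ge0$ is at most $\gamma^{-2}$, which proves the bound.

Conversely, suppose an algorithm has finite expected weak regret on every strict matrix. Represent each tournament by the matrix with winning probabilities $2/3$, and run the algorithm on $M$. There are finitely many sets of pairs and countably many finite histories. Hence there are a nonempty set $E$ and a finite history $h$ for which the following event has positive probability: the run begins with $h$, then plays only pairs in $E$, and plays each of them infinitely often.

Let $M'$ agree with $M$ on $E$. The history $h$ also has positive probability under $M'$. Given $h$, the two runs can be coupled to coincide until a pair outside $E$ is played. The event therefore has positive probability under $M'$. Since expected regret is finite there, each pair in $E$ contains a member of $\mathcal S(M')$. Thus $E$ is a certificate. ∎

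The *bipartisan set* is the support of the optimal strategy of the game with payoffs $\pm1$ given by the tournament. This strategy is unique (Laffond et al., 1993). The *Banks set* consists of the arms that top an unbeaten chain. Here a chain is a transitively ordered set of arms, and it is unbeaten if no arm beats all of its members.

**Corollary 1.** Every tournament solution that always contains the bipartisan set, or always contains the Banks set, allows bounded weak regret. This includes the top cycle and the uncovered set.

*Proof.* A certificate remains valid when the solution is enlarged, so it suffices to treat the two named sets. The pairs that meet the bipartisan set form a certificate for it, because reversing other pairs leaves its strategy optimal.

For the Banks set we use the recursion of Schwartz (1990). We claim that every tournament has a nonempty set $X$, each member of which tops an unbeaten chain contained in $X$. This property depends only on the pairs that meet $X$, so those pairs form a certificate.

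We argue by induction on the number of arms. If there is a Condorcet winner, take it alone. Otherwise, for each arm $y$, let $X_y$ be the set given by induction in the subtournament of arms that beat $y$. Draw an arrow from $y$ to every member of $X_y$, and let $X$ be a strongly connected component with no outgoing arrow.

Every arm sends an arrow to a different arm, so $|X|\ge2$. Each $i\in X$ therefore lies in $X_y\subseteq X$ for some $y\in X$. Append $y$ to the bottom of the chain that $i$ tops in $X_y$. An arm that beats the whole longer chain would beat $y$ and the whole shorter chain, contrary to the choice of $X_y$. ∎

### 5.2 Copeland and Borda Winners

A *Copeland winner* beats the largest number of arms. A *Borda winner* maximizes $\sum_jp_{i,j}$.

**Theorem 5.** For Copeland winners with $N=7$, and for Borda winners with $N=3$, there are three preference matrices and a constant $c>0$ with the following property. For every algorithm and all large $T$, the expected weak regret at time $T$ is at least $c\log T$ on one of the three.

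*Proof.* We construct matrices $P_0,P_1,P_2$ with entries in $(0,1)$ and distinct unique winners $a_0,a_1,a_2$. They will agree on every pair that contains $a_0$.

For Borda winners, take $p_{1,2}=p_{1,3}=0.55$, and let $p_{2,3}$ be $0.5$, $0.9$ or $0.1$. The winners are arms 1, 2 and 3 respectively.

For Copeland winners, label the arms modulo 7 and let $i$ beat $i+1$, $i+2$ and $i+3$, each with probability $2/3$. Reverse the pair $\{0,4\}$ to obtain $P_0$. Arm 0 is its unique winner, and loses to arms 5 and 6. Obtain $P_1$ from $P_0$ by reversing all losses of arm 5, and $P_2$ by reversing all losses of arm 6.

Let $R_k$ be the number of the first $T$ duels that omit $a_k$, and let $\rho=\max_k\mathbb E_kR_k$. We may suppose $\rho\le T/6$. Every duel omits one of the three winners, so $R_0+R_1+R_2\ge T$. By Markov's inequality, $\mathbb P_0(R_0\ge T/3)\le1/2$. Hence some $k\in\{1,2\}$ satisfies
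$$\mathbb P_0(R_k\ge T/3)\ge\tfrac14,\qquad\mathbb P_k(R_k\ge T/3)\le3\rho/T.$$
Only duels that omit $a_0$ distinguish the matrices. The divergence of $\mathbb P_0$ from $\mathbb P_k$ is therefore at most $\beta\rho$, for a constant $\beta$. The data processing inequality gives
$$\beta\rho\ge\tfrac14\log\frac T{3\rho}-\log2,$$
which implies the claim. ∎

## 6 Conclusion

Bounded weak regret does not require a Condorcet winner. CS achieves it against the von Neumann winner on every preference matrix, at the optimal rate $N/\Delta_*^2$ whenever $s\le N/\log N$. For tournament solutions, it is possible exactly when certificates exist.

For larger $s$, we do not know whether the term $s\log s$ is necessary. We have not optimized the bound in Theorem 4. The constants in CS were chosen to simplify the proofs, and we have not evaluated the algorithm numerically.

# Supplementary Materials

## A Proof of Lemma 1

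By the inequality of arithmetic and geometric means,
$$\frac{10^4t}{d_j}\ge200\sqrt{tx_j^*}-x_j^*d_j.$$
Sum over $j$ and add $\lambda$. Since $d_j=\lambda+L_j-b_j$ and $\sum_j\sqrt{x_j^*}\ge1$, this gives $\Phi_t\ge200\sqrt t+\langle x^*,b-L\rangle$, which is the first claim.

At $t=N$ we have $L=0$, $x_j=1/N$ and $d_j=100N$. All bonuses are equal and at most $20N$. Hence $\Phi_N\le220N$, while $G_N\le N/2$. ∎

## B Proof of Lemma 2

In terms of $W_j$, the bonus is
$$b_j=10\left(\frac t{\sqrt{W_j}}+\frac{t^{3/2}}{NW_j}\right).$$
Since $x_j\le1\le W_j$, the weight at most doubles in one period, and so $b_j(t+1)\ge b_j/2$.

For $y\in[0,1]$, convexity gives $(1+y)^{3/2}\le1+2y$ and $(1+y)^{-1/2}\le1-y/4$. Using $x_j/W_j=r_j/t$, we obtain
$$b_j(t+1)\le b_j\Big(1+\frac2t\Big)\Big(1-\frac{r_j}{4t}\Big)\le b_j-g_j.$$
Since $t\ge N\ge2$ and $d_j\ge100\sqrt t$, we also have
$$-g_j\le\frac{2b_j}t\le20\Big(1+\frac{\sqrt t}2\Big)\le25\sqrt t\le\frac{d_j}4.$$

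With the value of $\lambda$ from period $t$, the $j$th denominator in $\Phi_{t+1}$ is therefore at least $d_j+\hat\ell_j+g_j\ge3d_j/4$. This $\lambda$ is thus feasible. Since $10^4/d_j=100\sqrt{x_j/t}$,
$$\Phi_{t+1}-\Phi_t\le\sum_j\left[200\sqrt{\frac{x_j}t}+\frac{10^4t}{d_j+\hat\ell_j+g_j}-\frac{10^4t}{d_j}\right].$$
By convexity,
$$\frac1{d_j+\hat\ell_j+g_j}\le\frac12\cdot\frac1{d_j+2\hat\ell_j}+\frac12\cdot\frac1{d_j+2g_j}.$$
For every $y>-d_j/2$ we have the identity
$$\frac{10^4t}2\left(\frac1{d_j+2y}-\frac1{d_j}\right)=-\frac{x_jy}{1+2y/d_j}.$$
With $y=g_j$, this is the second term of $D_j$. With $y=\hat\ell_j\in\{0,1/q_j\}$, it equals $-\tilde x_j\hat\ell_j$. ∎

## C Proof of Lemma 3

Let $\mu_j=\kappa_j\sqrt{z_j/t}$. Since $\sum_j\sqrt{z_j}\ge1$,
$$\sum_j\mu_j=\frac1{\sqrt t}\Big(\sum_j\sqrt{z_j}+1\Big)\le\frac2t\sum_j\sqrt{W_j}.$$
It is therefore enough to show that $D_j+2\sigma_j\le2000\mu_j$ for each $j$. Write
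$$D_j+2\sigma_j=A_j-\frac{x_jg_j}{1+2g_j/d_j},\qquad A_j=200\sqrt{x_j/t}+2\sigma_j.$$
By (1),
$$\sigma_j=\frac{2x_j}{q_jd_j+2}\le\min\Big\{x_j,\ \frac{\mu_jr_j^{3/2}}{50}\Big\}.$$
Together with $\kappa_j\ge1$ and the definition of $g_j$, this gives
$$A_j\le\mu_j\Big(200\sqrt{r_j}+\frac{r_j^{3/2}}{25}\Big),\qquad x_jg_j=\tfrac52\,\mu_j\,r_j(r_j-8).\tag{3}$$

Suppose first that $r_j\le81$. Then $A_j\le1830\mu_j$. Also $-x_jg_j\le40\mu_j$, and $1+2g_j/d_j\ge1/2$ by Lemma 2. Hence $D_j+2\sigma_j\le1910\mu_j$.

Now suppose that $r_j>81$. Then $g_j>0$, so
$$\frac{x_jg_j}{1+2g_j/d_j}\ge\min\Big\{\frac{x_jg_j}2,\ \frac{x_jd_j}4\Big\}.$$
We check that $A_j$ is at most each of these two quantities. By (3),
$$A_j\le\Big(\frac{200}{729}+\frac1{225}\Big)\mu_jr_j^2\le\frac58\mu_jr_j^2\le\frac{x_jg_j}2.$$
Since $r_j=tx_j/W_j\le t$, we have $t>81$. Using $\sigma_j\le x_j$,
$$A_j\le\Big(\frac{200}9+2\Big)\sqrt{x_j}\le25\sqrt{tx_j}=\frac{x_jd_j}4.$$
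Thus $D_j+2\sigma_j\le0$ in this case. ∎

## D Proof of Lemma 4

### D.1 One Period

Let $\mathbb E_t$ denote expectation given the history before period $t$. Put
$$\delta=\langle\Delta,x\rangle\in[0,\tfrac12],\qquad\sigma=\sum_j\sigma_j,\qquad U=V_t+\sum_jD_j+\delta,\qquad\zeta=\langle x^*-\tilde x,\hat\ell\rangle.$$
Of these, only $\zeta$ is random given the history. Lemma 2 gives $V_{t+1}\le U+\zeta$.

This inequality is algebraic, so it also holds with $\hat\ell=0$. Applying Lemma 1 at time $t+1$ in that case, and using $b(t+1)\ge b/2$, yields
$$U\ge\tfrac12\langle x^*,b\rangle+200\sqrt t.\tag{4}$$

The two arms are drawn independently, so $\mathbb E_t\hat\ell_j=\ell_j$, where $\ell_j=\sum_ix_ip_{i,j}$. From $p_{i,j}=1-p_{j,i}$ and the definition of the gaps,
$$0\le\ell_j\le1,\qquad\langle x,\ell\rangle=\tfrac12,\qquad\langle x^*,\ell\rangle\le\tfrac12-\delta.\tag{5}$$
It follows that $\mathbb E_t\zeta\le\sigma-\delta$.

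Next we bound the size of $\zeta$. By (1), $W_j\ge1$ and $\kappa_j\ge1$,
$$\frac1{q_j}\le\frac{\kappa_j}{z_j}\le\min\Big\{\frac{b_j}{10},\ \frac{b_j^2}{100\,t}\Big\}.$$
The first of these bounds and (4) give $\zeta\le\langle x^*,b\rangle/10\le U$. The second gives
$$\sum_j\frac{(x_j^*)^2}{q_j}\le\frac{\langle x^*,b\rangle^2}{100\,t}\le\frac{U^2}{25\,t}.$$
Moreover, $\tilde x_j/q_j=d_j\sigma_j/2$. Hence
$$\frac{\tilde x_j^2}{q_j}\le\frac{x_jd_j\sigma_j}2\le50\sqrt t\,\sigma_j\le\frac{U\sigma_j}4.$$
At most one coordinate of $\hat\ell$ is nonzero, so
$$\mathbb E_t\zeta^2=\sum_j\frac{\ell_j(x_j^*-\tilde x_j)^2}{q_j}\le\frac{U^2}{25\,t}+\frac{U\sigma}4.$$

Because $\zeta\le U$, we have $(U+\zeta)^3\le U^3+3U^2\zeta+4U\zeta^2$. Therefore
$$\mathbb E_tV_{t+1}^3\le U^3+3U^2(2\sigma-\delta)+\frac{4U^3}{25\,t}.$$
Let $Y=U+2\sigma-\delta=V_t+\sum_j(D_j+2\sigma_j)$. By (4), $Y\ge U-1/2\ge0.99\,U$. Convexity of the cube on $[0,\infty)$ gives $U^3+3U^2(Y-U)\le Y^3$. Thus
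$$\mathbb E_tV_{t+1}^3\le\Big(1+\frac3{8t}\Big)Y^3\le\Big(1+\frac1{8t}\Big)^3Y^3.$$

Write $v_t=\|V_t\|_3$, recalling that $V_t>0$ by Lemma 1. Lemma 3 and Minkowski's inequality now give
$$v_{t+1}\le\Big(1+\frac1{8t}\Big)v_t+\frac{C_1}t\Big\|\sum_j\sqrt{W_j(t)}\Big\|_3,\qquad C_1=4250.\tag{6}$$

### D.2 Solving the Recursion

Suppose that $F(t)\ge\|\sum_j\sqrt{W_j(t)}\|_3$ for all $t\ge N$, and that $F(t)/t^{1/4}$ is nondecreasing. We claim that $v_t\le24C_1F(t)$.

The claim holds at $t=N$ by Lemma 1, because $F(N)\ge N$. If it holds at $t$, then (6) gives
$$v_{t+1}\le24C_1F(t)\Big(1+\frac1{6t}\Big)\le24C_1F(t)\Big(1+\frac1t\Big)^{1/4}\le24C_1F(t+1).$$

By the Cauchy–Schwarz inequality we may take $F(t)=\sqrt{Nt}$. Since $0\le G_t\le V_t$, this proves $\|G_t\|_3\le24C_1\sqrt{Nt}$.

Applying Cauchy–Schwarz separately to $S$ and to its complement gives
$$\sum_j\sqrt{W_j}\le\sqrt{st}+\sqrt{HG_t}.$$
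Since $\|\sqrt{G_t}\|_3\le\|G_t\|_3^{1/2}$, the bound just proved lets us also take $F(t)=\sqrt{st}+\sqrt{24C_1H}\,(Nt)^{1/4}$. This gives the second bound of the lemma. ∎

## E Proof of Lemma 5

Let $B=\{j:\Delta_j\ge\varepsilon\}$ and $u=G_{2\tau}/(\varepsilon\tau)$. For $\tau\le t<2\tau$,
$$\sum_{j\in B}z_j(t)\le\frac{G_t}{\varepsilon t}\le u.$$
By (1), it follows that
$$\sum_{j\in B}q_j(t)\le4\min\{1,\,u,\,Nu^{3/2}\}.$$

Given the past, the two arms are independent. The expectation in the lemma therefore equals
$$\mathbb E\sum_{t=\tau}^{2\tau-1}\langle\Delta,x(t)\rangle\sum_{j\in B}q_j(t).$$
Since $\sum_{t=\tau}^{2\tau-1}\langle\Delta,x(t)\rangle=G_{2\tau}-G_\tau\le G_{2\tau}$, this is at most $4\,\mathbb E\Psi_\tau(G_{2\tau})$.

Finally, $\Psi_\tau(F)$ is a minimum of positive multiples of $F$, $F^2$ and $F^{5/2}$. For each of these exponents $p$, we have $\mathbb EG_{2\tau}^p\le\|G_{2\tau}\|_3^p$. Hence $\mathbb E\Psi_\tau(G_{2\tau})\le\Psi_\tau(\|G_{2\tau}\|_3)$. ∎
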